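# Efficiently Learning from Locally Rational Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn from revealed preference usually assume that one utility function explains the agent's purchases. We ask what can be learned if every $k$ of his purchases can be rationalized by a linear utility function that may depend on those $k$ purchases. For every $k\ge2$, we show that his bundles can still be predicted exactly, in polynomial time. With $n$ goods, the sample complexity for error probability $\delta$ is $\tilde\Theta(g(n,k)/\delta)$, where $g(n,k)$ is the largest number of edges in an $n$-vertex graph with no cycle of length at most $k$. The known quadratic and linear bounds for linear utilities are thus the two ends of a spectrum. We prove a corresponding characterization for separable concave utilities, and give an efficient mistake-bounded algorithm for adversarial prices. These agents are predictable even though, in general, no utility function predicts them.

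## 1 Introduction

Imagine an analyst who holds a long record of one customer's purchases and wants to forecast the next one. She tries to fit a linear utility function, and fails. Yet she cannot find a small witness to the failure: any five receipts that she pulls from the record are explained perfectly by some linear utility. The customer contradicts himself only along long chains of comparisons, which he may never have noticed. Can she still predict what he will buy, and how many receipts does she need?

The question is suggested by the work of Zadimoghaddam and Roth [ZR12], who contrast *rationalizing* past purchases with *learning* to predict future ones. They learn a linear agent from $\tilde O(n^2/\delta)$ observations by keeping an interval for the exchange rate between each pair of goods. Balcan et al. [BDM+14] reduced this to $\tilde O(n/\delta)$, which is optimal up to a logarithm.

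The quadratic bound has a feature that the linear one lacks. Its analysis examines one pair of goods at a time, and hardly uses the fact that the exchange rates fit together. One may therefore suspect that $n^2$ is the right answer to a different problem, in which the agent is only required to be consistent on pairs of observations. We show that this is so, and determine what each further degree of consistency is worth to a learner.

### 1.1 Our Results

Call an agent *$k$-locally linear* if every $k$ of his observations can be rationalized by some linear utility. We show that $\tilde\Theta(g(n,k)/\delta)$ observations are necessary and sufficient to predict his exact bundle with probability $1-\delta$ (Theorems 3.5 and 3.6). The algorithm runs in polynomial time, with an exponent independent of $k$. Classical estimates of $g$ give the following.

| Number of observations that can always be rationalized together | Sample complexity, up to logarithms |
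|---|---|
| 2 or 3 | $n^2/\delta$ |
| 4 or 5 | $n^{3/2}/\delta$ |
| 6 or 7 | $n^{4/3}/\delta$ |
| 10 or 11 | $n^{6/5}/\delta$ |
| at least $2\log_2 n$ | $n/\delta$ |

In particular, the rate of [BDM+14] holds, up to logarithms, when only $O(\log n)$ observations at a time are consistent.

These agents need not be close to rational ones. For fixed $k$, every utility function may be wrong on nearly half of their purchases. Even for $k=n^{0.99}$, every linear utility may be wrong on a constant fraction (Theorem 3.7).

We next allow every $k$ observations to be rationalized by a separable concave utility, with no smoothness assumption. Here $\tilde\Theta(g(n\lceil1/\epsilon\rceil,k)/\delta)$ observations are necessary and sufficient to find an affordable bundle that falls short of the agent's by at most $\epsilon$ in every good (Theorem 4.2).

Finally, we drop the distribution. If an adversary chooses $L$-bit prices, an efficient algorithm makes only $\tilde O(L^3n^{1+1/\lfloor k/2\rfloor})$ mistakes on a $k$-locally linear agent (Theorem 5.4). The exponent of $n$ is optimal in every row of the table.

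### 1.2 Related Work

The gap between short and long cycles of revealed preference is classical. Samuelson's weak axiom [Sam38] excludes cycles of length two, Houthakker's strong axiom [Hou50] excludes all cycles, and Gale [Gal60] showed that they differ. Echenique, Lee and Shum [ELS11] measure such cycles as money pumps. Our condition is a bounded-length form of cyclic monotonicity [Roc87] in logarithmic prices. On convex domains, conditions of this kind can imply their global versions [SY05]. We impose ours only on the prices that occur, which may form any set.

Beigman and Vohra [BV06] introduced the statistical problem, and [ZR12, BDM+14] are the closest works to ours. Amin et al. [ACD+15] gave mistake bounds for linear agents. Recent work on online inverse linear optimization obtains optimal regret [Sak26, GGL+26] and tolerates corrupted rounds [OS26]. These results, including the agnostic ones of [BDM+14], either assume a single utility function or compare against one. By Theorem 3.7, that benchmark can have constant error for our agents.

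Locally linear agents form a *partial concept class* in the sense of Alon et al. [AHHM21]. After our reduction to comparisons, their methods would give an inefficient learner. Daskalakis and Golowich [DG24] learn binary partial classes efficiently from a consistency test, with a sample bound cubic in the VC dimension. That would lose the exponents above.

We borrow several techniques. Graphs of high girth play the same role in lower bounds for spanners [ADD+93], and Kozma and Moran [KM13] apply shattering to orientations. Section 3 uses the hybrid argument that turns refutation into learning [Vad17, KL18], with a Lipschitz potential as in [Cov65, CS11], followed by boosting [FS97] and sample compression [LW86]. Section 5 uses matrix exponential weights [TRW05], which Hazan, Kale and Shalev-Shwartz [HKS12] applied to comparisons between ranked items. Encoding offsets as phases is familiar from synchronization [Cuc16]. Our normalization of the trace method follows [HKM23], and the use of the Schur form follows Kahan [Kah75].

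## 2 Preliminaries

There are $n\ge2$ divisible goods, and a bundle is a vector $x\in[0,1]^n$. An *example* is a pair $(p,B)$ of positive prices and a budget $0\le B\le\sum_ip_i$. An *observation* is a triple $(p,B,x)$ with $p\cdot x=B$.

A utility function $v$ *rationalizes* an observation if $x$ is its unique maximizer among the bundles of cost at most $B$. It is *linear* if $v(x)=\sum_iv_ix_i$ with every $v_i>0$. It is *separable concave* if $v(x)=\sum_iv_i(x_i)$ with every $v_i$ concave and strictly increasing.

**Definition 2.1.** An *agent* is a set $\mathcal A$ of observations, those that he may produce. For $k\ge2$, he is *$k$-locally linear* if every set of at most $k$ members of $\mathcal A$ is rationalized by a common linear utility. We define *$k$-locally separable* in the same way, using separable concave utilities.

Since $k\ge2$, the example determines the bundle. An ordinary linear agent who breaks ties by a fixed order of the goods is $k$-locally linear for every $k$, because a small perturbation of $v$ resolves finitely many ties in that order.

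**Definition 2.2.** An algorithm *$\delta$-learns* a class of agents from $m$ observations if the following holds for every $\mathcal A$ in the class and every distribution $\mathcal D$ on $\mathcal A$. Given $m$ independent draws from $\mathcal D$, with probability at least $1-\delta$ it outputs a map $\hat x$ from examples to affordable bundles such that
$$\Pr_{(p,B,x)\sim\mathcal D}[\hat x(p,B)=x]\ge1-\delta .$$
It *$(\epsilon,\delta)$-learns* the class if this holds with the event "$\hat x_i(p,B)\ge x_i-\epsilon$ for all $i$". It is *efficient* if training and prediction take expected time polynomial in $n$, $1/\delta$, $1/\epsilon$ where relevant, and the bit length of the observations.

Our agents have no utility in which to measure a loss, so the approximate notion is stated in quantities. It is the first of the two alternatives in Theorem 4.5 of [ZR12]. We assume $\delta\le1/2$ throughout.

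**Definition 2.3.** An *arc* on a set of $N$ nodes is a triple $a=(i,j,\rho)$ with $i\ne j$ and $\rho>0$, directed from $i$ to $j$. Its *reverse* is $\bar a=(j,i,1/\rho)$. A positive vector $v$ *satisfies* $a$ if $v_i>\rho v_j$. The *gain* of a directed walk is the product of its ratios $\rho$. A *pump* is a simple directed cycle with at most $k$ arcs and gain at least 1.

A finite set of arcs is satisfiable exactly when all its directed cycles have gain less than 1. After taking logarithms, this is the usual criterion for strict difference constraints. A closed walk splits into simple cycles, so a closed walk with at most $k$ arcs and gain at least 1 contains a pump.

Let $g(N,k)$ be the largest number of edges in a simple $N$-vertex graph with no cycle of length at most $k$. The following facts are standard [FüS13]. We have
$$N-1\le g(N,k)=O\big(N^{1+1/\lfloor k/2\rfloor}\big),$$
with an absolute constant. The upper bound is tight for $k\le7$ and $k=10,11$. For fixed $k$, we also have $g(N,k)=\Omega(N^{1+1/k})$. Erdős conjectured that the upper bound is tight for every fixed $k$, but we do not use this conjecture.

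In upper bounds we assume $k\le2\lceil\log_2N\rceil$. Lowering $k$ to this value only weakens the assumption on the agent, and changes $g$ by at most a constant factor.

## 3 Pump Packing Algorithm: Learning Locally Linear Agents

In this section the nodes are the goods, so $N=n$. An observation $(p,B,x)$ *reveals* the arc $(i,j,p_i/p_j)$ whenever $i\neq j$, $x_i>0$ and $x_j<1$.

**Lemma 3.1.** A linear utility rationalizes an observation if and only if it satisfies all the revealed arcs. Consequently, the arcs revealed by a $k$-locally linear agent contain no pump.

*Proof.* If a revealed arc has $v_i/p_i\le v_j/p_j$, moving a little money from $i$ to $j$ gives a different bundle that is at least as good. Conversely, suppose all revealed arcs are satisfied. Any other affordable bundle takes money from goods with $x_i>0$, and either leaves it unspent or moves it to other goods with $x_j<1$. Both strictly lose value.

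The arcs of a pump would come from at most $k$ observations. One vector would then satisfy them all, which is impossible. ∎

When $k\ge n$, it follows that any finite set of observations is rationalized by one linear utility. For smaller $k$ there may be no such utility, so we learn to judge individual comparisons.

A *score* is a real function $H$ on arcs with $H(\bar a)=-H(a)$. It *explains* an observation if it is positive on every revealed arc. At prices $p$, good $i$ *beats* good $j$ if $H(i,j,p_i/p_j)>0$. This relation may have cycles, but they do no harm.

**Lemma 3.2.** Sort the goods in decreasing order of the number of goods they beat, and buy in this order until $B$ is spent. If $H$ explains $(p,B,x)$, the result is $x$.

*Proof.* Suppose each member of a set $P$ beats each nonmember. Then members have at least $n-|P|$ wins and nonmembers have fewer, so $P$ is a prefix of the order. This applies to both $\{i:x_i=1\}$ and $\{i:x_i>0\}$. These sets differ in at most one good, since two fractional goods would beat each other. The equation $p\cdot x=B$ fixes the quantity of that good. ∎

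To build a score, we measure how irrational a list $S$ of arcs is. Let $\nu(S)$ be the largest total weight that can be placed on the pumps of $S$, with nonnegative weights, so that the pumps through each position of the list weigh at most 1. Appending an arc raises $\nu$ by an amount in $[0,1]$. Lists of revealed arcs have $\nu=0$. In contrast, a long enough list with random directions is full of pumps.

Fix an integer $\bar g$ with $g(N,k)\le\bar g\le N^2$, and put $s=20\bar g$ and $\gamma=1/(40k)$.

**Lemma 3.3.** Take any list of $s$ arcs, and reverse each independently with probability $1/2$. The resulting list $S$ has $\mathbb E\,\nu(S)\ge s/(20k)$.

*Proof.* Among any $\bar g+1$ positions, the underlying undirected multigraph has a cycle of length between 2 and $k$. Its two cyclic orientations have reciprocal gains, so at least one is a pump. Hence, for any set $J$ of positions, the family of pump-free reversal patterns on $J$ has VC dimension at most $\bar g$. By the Sauer–Shelah lemma, its size is at most $\sum_{t\le s/20}\binom st\le2^{0.29s}$.

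The number of patterns on the whole list in which some $9s/10$ positions are pump-free is therefore at most
$$\binom{s}{s/10}\,2^{s/10}\,2^{0.29s}\le2^{0.86s}\le 2^{s-1}.$$
In every other pattern, a maximal family of position-disjoint pumps covers more than $s/10$ positions, so $\nu\ge s/(10k)$. ∎

Appendix A gives a deterministic polynomial time algorithm that computes a value $\tilde\nu$ with $|\tilde\nu-\nu|\le\gamma$. For a list $S$ of $s-1$ arcs, define the score
$$h_S(a)=\tilde\nu(S,\bar a)-\tilde\nu(S,a),\quad\text{clipped to }[-1,1].$$
It favors the direction that creates fewer pumps.

For a distribution $\mu$ on arcs, a *hybrid list* is generated as follows. Choose $t$ uniformly from $\{0,\dots,s-1\}$, and draw $s-1$ arcs independently from $\mu$. Keep the first $t$, and reverse each of the others with probability $1/2$.

**Lemma 3.4.** If $\mu$ is supported on a pump-free set, then with probability at least $\gamma$ a hybrid list $S$ has $\mathbb E_{a\sim\mu}h_S(a)\ge\gamma$.

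*Proof.* Let $F_t$ be the expectation of $\nu$ on $s$ draws from $\mu$, of which $t$ are kept and the others randomly reversed. Then $F_s=0$, and $F_0\ge s/(20k)$ by Lemma 3.3. For a hybrid list with parameter $t$ and an independent $a\sim\mu$,
$$F_t-F_{t+1}=\tfrac12\,\mathbb E[\nu(S,\bar a)-\nu(S,a)].$$
Averaging over $t$ gives $\mathbb E[\nu(S,\bar a)-\nu(S,a)]\ge1/(10k)=4\gamma$. This difference lies in $[-1,1]$, so it is within $2\gamma$ of $h_S(a)$. Thus $\mathbb E_S\mathbb E_ah_S(a)\ge2\gamma$, and the claim follows from $h_S\le1$. ∎

> **PumpPackingLearn**$(k,\delta)$
>
> **Training Phase:**
> 1. Draw $m=\lceil C\bar gk^2\ln^2(N/\delta)/\delta\rceil$ observations, where $C$ is a large constant. Let $R$ be the set of arcs they reveal. Set $H=0$, and stop if $R$ is empty.
> 2. Repeat $T=\lceil4\gamma^{-2}\ln(mN^2)\rceil$ times:
>    - Let $\mu$ be the distribution on $R$ proportional to $e^{-\gamma H(a)}$.
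>    - Draw hybrid lists until one has $\mathbb E_{a\sim\mu}h_S(a)\ge\gamma$, and add $h_S$ to $H$.
>
> **Classification Phase:** Given $(p,B)$, predict the bundle of Lemma 3.2.

**Theorem 3.5.** PumpPackingLearn efficiently $\delta$-learns the $k$-locally linear agents from
$$O\!\left(\frac{g(n,k)\,\min(k,\log n)^2\,\log^2(n/\delta)}{\delta}\right)$$
observations.

*Proof.* Take $\bar g=g(N,k)$. By Lemmas 3.1 and 3.4, each round draws at most $1/\gamma$ lists in expectation. So the algorithm is efficient.

Let $Z=\sum_{a\in R}e^{-\gamma H(a)}$, which is initially less than $mN^2$. Since $e^{-y}\le1-y+\frac34y^2$ for $|y|\le1$, each round multiplies $Z$ by at most $1-\gamma^2/4$. At the end $Z<1$, so $H$ explains every training observation.

The final score is determined by the $d=(s-1)T$ arcs of its lists. Each arc, reversed or not, is specified by the index of an observation and an ordered pair of distinct nodes. There are at most $(mN^2)^d$ such descriptions, including one for $H=0$.

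Fix a description and condition on the observations that it names. This fixes a score. If that score explains a fresh observation with probability less than $1-\delta$, then it explains all the unnamed observations with probability at most $e^{-\delta(m-d)}$. The probability that we output such a score is therefore at most
$$(mN^2)^d\,e^{-\delta(m-d)}.$$
Since $d=O(\bar gk^2\log(mN))$ and $\log(mN)=O(\log C+\log(N/\delta))$, this is at most $\delta$ for large $C$. Lemma 3.2 finishes the proof. ∎

The algorithm does not need to know the value of $g(N,k)$. Given a sample, it can use the largest $\bar g\le N^2$ for which the sample suffices in step 1.

**Theorem 3.6.** For $n\ge3$ and $\delta\le1/100$, every algorithm that $\delta$-learns the $k$-locally linear agents uses $\Omega(g(n,k)/\delta)$ observations.

*Proof.* Take a graph on the goods with $g(n,k)$ edges and no cycle of length at most $k$. For each edge $\{i,j\}$, form the example with $B=p_i=p_j=1$ and all other prices equal to 3. Choose either endpoint as the winner, and let the agent buy one unit of it.

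Any $k$ edges form a forest. So some $v\in[1,2]^n$ ranks the winner strictly above the loser on each of them, and this $v$ rationalizes their observations. Every choice of winners thus gives a $k$-locally linear agent.

Ehrenfeucht et al. [EHKV89] show that if all binary labelings of $d\ge2$ points are possible targets, then learning with error and failure probability $\delta\le1/100$ requires $\Omega(d/\delta)$ samples. We apply this with $d=g(n,k)$. ∎

The definition of learning in [ZR12] asks for a utility function as the hypothesis. The next theorem, proved in Appendix A, shows that this requirement has to be dropped here.

**Theorem 3.7.**

1. Fix $k$ and let $n\to\infty$. There are a $k$-locally linear agent and a distribution on his observations such that every function $v:[0,1]^n\to\mathbb R$ rationalizes a random observation with probability at most $1/2+o(1)$.
2. Fix $0<\alpha<1$. For large $n$ and $2\le k\le n^{1-\alpha}$, there are a $k$-locally linear agent and a distribution such that, for every linear utility, the agent's bundle is suboptimal with probability $\Omega(\alpha^4)$.

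## 4 Learning Locally Separable Concave Agents

As in [ZR12], we discretize quantities and compare marginal values at the grid points. Let $K=\lceil1/\epsilon\rceil$. The nodes are now the $N=nK$ pairs $(i,r)$, where $i$ is a good and $r\in\{0,\dots,K-1\}$.

A bundle $x$ *passes* $(i,r)$ if $x_i>r/K$. An observation reveals the arc $((i,r),(j,r'),p_i/p_j)$ whenever $i\ne j$ and its bundle passes $(i,r)$ but not $(j,r')$.

**Lemma 4.1.** The arcs revealed by a $k$-locally separable agent contain no pump.

*Proof.* Take at most $k$ observations, rationalized by a separable concave $v$. Choose $0<\tau\le1/K$ so that $x_i\ge r/K+\tau$ whenever one of these bundles passes $(i,r)$. Let $w_{i,r}>0$ be the slope of the chord of $v_i$ over $[r/K,\,r/K+\tau]$. It suffices to show that $w$ satisfies every arc that these observations reveal.

Given such an arc, move $b=\tau\min(p_i,p_j)$ units of money from good $i$ to good $j$. The new bundle lies in $[0,1]^n$. The slope of a chord of a concave function does not increase when its endpoints move right. So the loss on good $i$ is at most $bw_{i,r}/p_i$, and the gain on good $j$ is at least $bw_{j,r'}/p_j$. Since $x$ is the unique optimum, $w_{i,r}/p_i>w_{j,r'}/p_j$. ∎

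> **LocalSeparableLearn**$(k,\epsilon,\delta)$
>
> **Training Phase:** Run the training phase of PumpPackingLearn on these nodes and arcs.
>
> **Classification Phase:**
> 1. For $i\ne j$, let $(i,r)$ beat $(j,r')$ if $H((i,r),(j,r'),p_i/p_j)>0$. Let $(i,r)$ beat $(i,r')$ if $r<r'$. Sort the nodes by decreasing number of wins.
> 2. For a prefix $Q$ of this order, let $y^Q_i=\max\{r/K:(i,r)\in Q\}$, or 0 if there is no such node. Predict $y^Q$ for the longest prefix with $p\cdot y^Q\le B$.

**Theorem 4.2.** Let $N=n\lceil1/\epsilon\rceil$. LocalSeparableLearn efficiently $(\epsilon,\delta)$-learns the $k$-locally separable agents from
$$O\!\left(\frac{g(N,k)\,\min(k,\log N)^2\,\log^2(N/\delta)}{\delta}\right)$$
observations. For $\epsilon\le1/10$ and $\delta\le1/100$, every algorithm needs $\Omega(g(N,k)/\delta)$ observations.

*Proof of the upper bound.* With Lemma 4.1 in place of Lemma 3.1, the analysis of the training phase in Theorem 3.5 applies unchanged. So with probability $1-\delta$, the score explains a fresh observation with probability at least $1-\delta$.

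When it does, each node in the set $P$ passed by $x$ beats each node outside $P$. As in Lemma 3.2, $P$ is a prefix. Since $y^P\le x$, this prefix is affordable, and the chosen prefix $Q$ contains it. Hence $y^Q_i\ge y^P_i\ge x_i-1/K$ for every $i$. ∎

The lower bound is proved in Appendix A. For $k=2$, it shows that a quadratic dependence on the number of grid points, as in [ZR12], cannot be avoided.

## 5 A Learning Algorithm based on Matrix Exponentials

The hybrid argument relies on sampling. In this section we give a different algorithm, which needs no distribution.

**Model:** Prices are integers in $\{1,\dots,2^L\}$, with $L\geq1$. Each day an adversary selects an observation of a fixed $k$-locally linear agent. The algorithm sees $(p,B)$, predicts a bundle, and then sees $x$. We count the days on which the prediction differs from $x$.

We assume that $k$ is even, lowering it by one if necessary. By Lemma 3.1, every closed walk of $k$ revealed arcs has gain $e^{-\ell}$ for some $\ell$ in
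$$\mathcal L=\{\ln(q'/q):\ 1\le q<q'\le2^{kL}\text{ integers}\}\subseteq[2^{-kL},\,kL].$$
We first choose frequencies that detect the sign of these numbers. Let $\Lambda=2\ln(32kL\,2^{kL})=O(kL)$.

**Lemma 5.1.** One can sample a list $\Omega$ of $\lceil2\Lambda^2(2kL+n)\rceil$ real numbers such that, with probability at least $1-e^{-n}$,
$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\sin(\omega\ell)\ge\frac1\Lambda\qquad\text{for all }\ell\in\mathcal L.\tag{1}$$

*Proof.* Draw each $\omega$ independently, with density $2/(\Lambda\omega)$ on $[\omega_1,\omega_2]=[1/(4kL),\,8\cdot2^{kL}]$. We have $\int_0^\infty\frac{\sin t}t\,dt=\pi/2$ and $|\int_y^\infty\frac{\sin t}t\,dt|\le2/y$. Therefore
$$\mathbb E\sin(\omega\ell)=\frac2\Lambda\int_{\omega_1\ell}^{\omega_2\ell}\frac{\sin t}{t}\,dt\ge\frac2\Lambda\Big(\frac\pi2-\frac14-\frac14\Big)>\frac2\Lambda .$$
By Hoeffding's inequality, (1) fails for a given $\ell$ with probability at most $e^{-|\Omega|/(2\Lambda^2)}$. There are at most $4^{kL}$ values of $\ell$. ∎

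**Algorithm:** Let $\Omega_0$ be $\Omega$ with 0 appended, and set
$$\theta=\tfrac14(5\Lambda n)^{-1/k},\qquad\eta=\frac{\theta}{4k\Lambda},\qquad c=\frac{\ln(3n|\Omega_0|)}{\eta^2}.$$
Write $\mathbf i=\sqrt{-1}$, and let $E_{ij}$ be the $n\times n$ matrix units. For an arc $a=(i,j,\rho)$, define
$$A_a(\omega)=e^{\mathbf i\omega\ln\rho}E_{ij},\qquad X_a(\omega)=\mathbf i\big(A_a(\omega)-A_a(\omega)^*\big),\qquad D_a=E_{ii}+E_{jj}.$$
The matrix $X_a(\omega)$ is Hermitian, its square is $D_a$, and $X_{\bar a}(\omega)=-X_a(\omega)$.

The algorithm keeps a list $M$ of revealed arcs, initially empty. Let $A(\omega)$, $X(\omega)$ and $D$ be the sums of the above matrices over $a\in M$. For $\omega\in\Omega_0$ and $\sigma=\pm1$, put
$$W_{\omega,\sigma}=\exp\big(\sigma\eta X(\omega)-\eta^2D\big),\qquad H(a)=\sum_{\omega,\sigma}\sigma\operatorname{tr}\big(W_{\omega,\sigma}X_a(\omega)\big).$$
Then $H$ is a score, and we predict as in Lemma 3.2. By that lemma, after a mistake some revealed arc has $H(a)\le0$. We append one such arc to $M$.

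The analysis has two parts. The update keeps every $A(\omega)$ nearly Hermitian, and this is impossible for a long list without pumps.

**Lemma 5.2.** At all times,
$$-\eta(D+cI)\preceq X(\omega)\preceq\eta(D+cI)\qquad\text{for all }\omega\in\Omega_0.\tag{2}$$

*Proof.* Let $\Phi=\sum_{\omega,\sigma}\operatorname{tr}W_{\omega,\sigma}$, which starts at $2n|\Omega_0|$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have
$$\exp\big(\sigma\eta X_a(\omega)-\eta^2D_a\big)\preceq I+\sigma\eta X_a(\omega).$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for Hermitian $P$ and $Q$. It follows that appending $a$ increases $\Phi$ by at most $\eta H(a)\le0$. Hence every eigenvalue of $\sigma\eta X(\omega)-\eta^2D$ is at most $\ln\Phi\le\eta^2c$, which is (2). ∎

**Lemma 5.3.** If (1) holds, then every list $M$ of revealed arcs that satisfies (2) has $|M|<cn$.

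*Proof.* Suppose $|M|\ge cn$, and let
$$Y(\omega)=(D+cI)^{-1/2}A(\omega)(D+cI)^{-1/2}.$$
For $\omega\in\Omega_0$, (2) gives $\|Y(\omega)-Y(\omega)^*\|\le\eta$ in operator norm. So every eigenvalue $\lambda$ of $Y(\omega)$ has $|\operatorname{Im}\lambda|\le\eta/2$.

*Step 1: $Y(0)$ has a real eigenvalue that is at least $1/4$.* The vector $u=(D+cI)^{1/2}\mathbf 1$ has $u^*Y(0)u=|M|$ and $\|u\|^2=2|M|+cn\le3|M|$. Thus $\|Y(0)\|\ge1/3$.

By Schur's theorem, $Y(0)$ is unitarily similar to $\Delta+U$, with $\Delta$ diagonal and $U$ strictly upper triangular. Here $U$ is the strictly upper part of $(\Delta+U)-(\Delta+U)^*$, a matrix of norm at most $\eta$. Group the positions $i<j$ by the first binary digit in which $i-1$ and $j-1$ differ. Each group consists of submatrices with disjoint rows and disjoint columns, so it contributes norm at most $\eta$. Using $kn^{1/k}\ge e\ln n$, we get
$$\|U\|\le\eta\lceil\log_2n\rceil\le1/12 .$$
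The spectral radius $\|\Delta\|$ is therefore at least $1/4$. Since $Y(0)$ has nonnegative entries, its spectral radius is an eigenvalue by the Perron–Frobenius theorem.

*Step 2: some trace is far from real.* Let $f(\omega)=\operatorname{tr}Y(\omega)^k$. Expanding over the closed walks $w$ of $k$ arcs from $M$ gives
$$f(\omega)=\sum_w\beta_we^{-\mathbf i\omega\ell_w},$$
where $\beta_w>0$ and $\ell_w\in\mathcal L$ do not depend on $\omega$. Hence $|f(\omega)|\le f(0)$ for every $\omega$. By (1), some $\omega\in\Omega$ has
$$|\operatorname{Im}f(\omega)|\ge f(0)/\Lambda.\tag{3}$$

*Step 3: every trace is nearly real.* Fix $\omega\in\Omega_0$, and call an eigenvalue of $Y(\omega)$ *large* if $|\lambda|\ge\theta$. A large eigenvalue makes an angle of at most $\eta/\theta$ with the real axis. Since $k$ is even, $|\arg\lambda^k|\le k\eta/\theta=1/(4\Lambda)$. So
$$\operatorname{Re}\lambda^k\ge0\qquad\text{and}\qquad|\operatorname{Im}\lambda^k|\le\frac{\operatorname{Re}\lambda^k}{2\Lambda}.$$
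The other eigenvalues contribute at most $n\theta^k$ to $f(\omega)$ in absolute value. Therefore
$$|\operatorname{Im}f(\omega)|\le\frac{f(0)+n\theta^k}{2\Lambda}+n\theta^k\le\frac{f(0)}{2\Lambda}+2n\theta^k .$$

Together with (3), this gives $f(0)\le4\Lambda n\theta^k$. On the other hand, the eigenvalue of Step 1 is large, so $f(0)\ge4^{-k}-n\theta^k$. Thus $4^{-k}<5\Lambda n\theta^k=4^{-k}$, a contradiction. ∎

**Theorem 5.4.** With probability at least $1-e^{-n}$ over the choice of $\Omega$, the algorithm makes
$$O\big(n^{1+1/\lfloor k/2\rfloor}\,L^3\,\min(k,\log n)^4\log(nL)\big)$$
mistakes on every sequence of observations from every $k$-locally linear agent. It takes polynomial time per day.

*Proof.* Each mistake adds one arc to $M$. By Lemmas 5.1–5.3, the number of mistakes is less than
$$cn=256\,k^2\Lambda^2(5\Lambda n)^{2/k}\,n\ln(3n|\Omega_0|).$$
Substituting $\Lambda=O(kL)$ gives the bound.

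Exact arithmetic is not needed. Suppose we compute $H$ to within $1/(cn+1)$ for $i<j$, and extend it antisymmetrically. Then $\Phi$ rises by at most 1 during the first $\lceil cn\rceil$ mistakes, so $\ln\Phi\le\eta^2c$ still holds. The strict inequality in the proof of Lemma 5.1 has slack $\Omega(1/\Lambda)$, so the frequencies can be rounded to polynomially many bits. The matrices that we exponentiate have polynomial size and norm, so the required accuracy takes polynomial time. ∎

Presenting the examples of Theorem 3.6 once each, with random winners, forces $g(n,k)/2$ expected mistakes on any algorithm, already for $L=2$. So the exponent of $n$ is optimal whenever the upper bound on $g$ is tight.

## 6 Discussion

Consistency on pairs of observations is enough to make an agent predictable. Consistency on $O(\log n)$ observations makes him almost as easy to predict as a linear utility maximizer, although he may be far from being one. We leave three questions.

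1. Our upper and lower sample bounds differ by polylogarithmic factors. Is the truth $\Theta((g(n,k)+\log(1/\delta))/\delta)$?
2. Theorem 5.4 matches the general upper bound on $g(n,k)$. Can an efficient online algorithm match $g(n,k)$ itself, whether or not Erdős's conjecture holds, with linear dependence on $L$?
3. A linear utility fits every finite sample when $k\ge n$, but may have constant error when $k=n^{0.99}$. How does the error of the best linear utility behave in between?

## A Omitted Proofs

**Computing $\tilde\nu$.** We combine the rounding of [Has92] with the packing method of [GK07]. Consider a list of $s$ arcs, and let $\xi=\gamma/(3s)$.

Given positive lengths $y$ on the positions, we can find a pump whose length is within a factor $1+\xi$ of the minimum. Try each possible value $y^*$ of the largest length on a shortest pump. Discard longer arcs, and round the other lengths up to multiples of $\xi y^*/k$. Dynamic programming finds the largest gain of a walk with given endpoints, given number of arcs up to $k$, and given rounded length. Gains are products of at most $k$ input ratios, so they can be compared exactly. Take a closed walk of least rounded length with gain at least 1, and extract a pump from it. For the correct $y^*$, rounding adds at most $\xi y^*$, so the best of these pumps has the required length. If no pump exists, return $\tilde\nu=0$.

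Otherwise, start with all lengths equal to 1. Repeat $q=\lceil s\ln s/\xi^2\rceil$ times: find such a pump, and multiply the lengths of its positions by $1+\xi$. Let $u$ be the largest number of times that a position was used, and return $\tilde\nu=q/u$.

Giving weight $1/u$ to each pump found is feasible, so $\tilde\nu\le\nu$. Averaging over an optimal packing shows that some pump has length at most $(\sum y)/\nu$. Each round therefore multiplies $\sum y$ by at most $1+\xi(1+\xi)/\nu$, and so
$$(1+\xi)^u\le s\exp\big(q\xi(1+\xi)/\nu\big).$$
Using $\ln(1+\xi)\ge\xi/(1+\xi)$ and $\nu\le s$, we get $u/q\le(1+\xi)(1+2\xi)/\nu$. Hence $\tilde\nu\ge(1-3\xi)\nu\ge\nu-\gamma$. ∎

**Proof of Theorem 3.7, part 1.** Use the agent of Theorem 3.6 with independent uniform winners, and the uniform distribution on the $g=g(n,k)$ edges. A function that rationalizes the observation of an edge values one unit of the winner strictly above one unit of the loser. So the edges that it rationalizes all agree with one order of the goods.

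By Hoeffding's inequality, the probability that some order agrees with more than $(1/2+t)g$ edges is at most $n!\,e^{-2t^2g}$. This is less than 1 for $t=\sqrt{n\ln n/g}$. Since $g=\Omega(n^{1+1/k})$, we have $t=o(1)$. ∎

**Proof of Theorem 3.7, part 2.** Let $d=\lfloor\log_2(n-1)\rfloor$. Use one reference good $*$ and $2^d$ goods named by $d$-bit strings, ordered lexicographically. Consider two kinds of arcs:

- *step arcs* $(j,i,2)$, for all strings $i<j$;
- *range arcs* $(i,*,1)$ and $(*,i,2^{-k})$, for all strings $i$.

Every directed cycle passes through $*$. A simple cycle with at most $k$ arcs thus has gain at most $2^{k-2}2^{-k}<1$. So any $k$ of these arcs are satisfiable.

Represent an arc $(i,j,\rho)$ by the observation with $p_i=\rho$, $p_j=1$ and $B=\min(\rho,1)$, in which all the money is spent on $i$. Give the other goods a common price $P$. There are finitely many sets of $k$ arcs, so for large $P$ the resulting agent is $k$-locally linear. His bundle is suboptimal for $v$ whenever $v_i<\rho v_j$.

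The distribution is an equal mixture of two parts. The first chooses a length uniformly from $\{0,\dots,d-1\}$ and a uniform string $u$ of that length. It then draws independent uniform extensions $i$ of $u0$ and $j$ of $u1$, and uses the step arc $(j,i,2)$. The second part is uniform on the range arcs.

Fix a linear $v$, and let $e_1$ and $e_2$ be the probabilities of suboptimality in the two parts. Call a string $i$ *typical* if $1\le v_i/v_*\le2^k$. At most a fraction $2e_2$ of the strings are atypical. Let $\chi(i)=\lfloor\log_2(v_i/v_*)\rfloor$ for typical $i$, and $\chi(i)=0$ otherwise. Then $\chi$ takes at most $k+1$ values.

In the first part, let $\pi_u=\Pr[\chi(j)\le\chi(i)\mid u]$ and $\bar\pi=\mathbb E\,\pi_u$. If $i$ and $j$ are typical and $v_j\ge2v_i$, then $\chi(j)>\chi(i)$. The distributions of $i$ and $j$ average to the uniform distribution. Hence
$$\bar\pi\le e_1+4e_2.$$

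We bound $\bar\pi$ from below by an entropy argument. If $\pi_u>0$, let $z$ be the largest integer with $\Pr[\chi(i)\ge z\mid u]\ge\sqrt{\pi_u}$. Then $\Pr[\chi(i)>z\mid u]<\sqrt{\pi_u}$, and independence gives $\Pr[\chi(j)\le z\mid u]\le\sqrt{\pi_u}$. So for a uniform string $b$ with prefix $u$, the test $\chi(b)>z$ guesses the next bit with error at most $\sqrt{\pi_u}$. If $\pi_u=0$, then $\chi(b)$ determines that bit.

The binary entropy of $t$ is at most $2\sqrt t$. By Fano's inequality, the next bit therefore has entropy at most $2\pi_u^{1/4}$ given $\chi(b)$ and the prefix $u$. For a uniform $d$-bit string $b$, the chain rule and Jensen's inequality give
$$d-\log_2(k+1)\le\operatorname{Ent}(b\mid\chi(b))\le2d\,\bar\pi^{1/4}.$$
For large $n$ the left side is at least $\alpha d/2$. Thus $(e_1+e_2)/2\ge\bar\pi/8\ge(\alpha/4)^4/8$. ∎

**Proof of the lower bound in Theorem 4.2.** Let $K'=\lfloor1/(5\epsilon)\rfloor\ge2$. Take a graph with $nK'$ vertices, $g(nK',k)$ edges, and no cycle of length at most $k$. Label its vertices by the pairs $(i,r)$, $0\le r<K'$, and delete the edges within a single good. A random labeling keeps at least half the edges in expectation, so we fix a labeling that does. At least two edges remain.

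Let $v^0$ be the separable concave utility in which every good has slope $\sigma_r=2-r/K'\in(1,2]$ on the segment $[r/K',(r+1)/K']$. For an edge $\{(i,r),(j,r')\}$, form the example
$$p_i=\sigma_r,\qquad p_j=\sigma_{r'},\qquad B=\frac{r\sigma_r+r'\sigma_{r'}+1}{K'},$$
with all other prices equal to 3. Under $v^0$, the value per unit of money is exactly 1 on the two segments of the edge. It is greater than 1 on the earlier segments of $i$ and $j$, and less than 1 everywhere else.

Choose either endpoint as the winner. The agent buys $r/K'$ of good $i$ and $r'/K'$ of good $j$. He spends the remaining $1/K'$ on the winning segment, which costs more than that.

Any $k$ edges form a forest. So arbitrarily small multiplicative changes to the slopes of $v^0$ break their ties in favor of the winners. These changes preserve concavity and all strict comparisons. Every choice of winners therefore gives a $k$-locally separable agent.

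A bundle that falls at most $\epsilon$ short of both possible purchases in every good costs at least $B+1/K'-4\epsilon>B$. A successful prediction thus identifies the winner, and [EHKV89] gives the lower bound $\Omega(g(nK',k)/\delta)$.

Finally, $nK'$ is at least a constant fraction of $N$. Taking a random induced subgraph on $nK'$ vertices shows that $g(nK',k)=\Omega(g(N,k))$. ∎
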